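\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Exact regeneration and random walks in fractional Brownian and Hermite models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that fractional Brownian motion, for every Hurst index, restarts independently of its past on an explicit random closed set. This set is what remains of the time axis after removing Poisson intervals whose intensity is quadratic in the path. We compute its Hausdorff dimension; for $H<1/2$ it consists of zeros of the path. As a consequence, fractional Brownian motion, the Rosenblatt process and all Hermite processes split, after rescaling, into independent and identically distributed pieces, and they contain exact random walks. Fractional Brownian motion also satisfies an exact reflection principle.
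\end{abstract}

{\bf 2020 AMS Classification Numbers:} 60G22, 60G18, 60K05, 60G55.

\section{Introduction}

A process $Z$ is self-similar with index $H$ when $(c^{-H}Z_{ct})_{t\ge0}$ has the law of $Z$ for each $c>0$. The standard self-similar models of long memory are the Hermite processes, which arise as limits of sums of strongly dependent variables (\cite{DM}, \cite{Ta}; see \cite{ST} for background). The first of them is the fractional Brownian motion (fBm). It exists for all $H\in(0,1)$ and is the continuous centered Gaussian process with $B_0=0$ and
$$\E|B_t-B_s|^2=|t-s|^{2H}.$$
The second one, which is not Gaussian, is the Rosenblatt process.

Except for the Wiener process, these processes have dependent increments, and the many arguments that cut a path into independent pieces have not been available for them. Several substitutes are in use. One can replace the process by a weighted random walk that converges to it (\cite{So}, \cite{TT}). Bertin, Torres and Tudor \cite{BTT} do this in order to write the law of an observation given its past and to use martingales, and they point out that their results concern the approximating model only. One can recover the Markov property by taking an infinite-dimensional state that stores the past (\cite{CC}, \cite{Ha}). One can also use the asymptotic independence of well separated pieces \cite{NS}.

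The aim of this work is to show that the original processes already contain exact random walks. Let $H\ne\frac12$. Using the path of $B$ and an independent Poisson process, we construct a closed subset of $(0,\infty)$ that accumulates at $0$ and at $\infty$ and has the following property. Let $S$ be a point of this set chosen by looking only at the past, for instance the first one after a given time. Then
$$\big(S^{-H}(B_{St}-B_S)\big)_{t\ge1}\quad\mbox{is independent of}\quad \big(S,(B_t)_{t\le S}\big),$$
and its law is a centered Gaussian law that does not depend on the choice of $S$. No gap is left between the past and the future. For $H<\frac12$ the path vanishes on the set. The set has Hausdorff dimension $1-\theta\in(0,1)$, where
\begin{equation}\label{theta}
\theta=\frac{d^2}{2}+\frac1{2\pi}\int_{\mathbb R}\log\left(1+\frac{\sin(\pi d)\,\Gamma(2d+2)}{\cosh(\pi\tau)\,|\Gamma(d+\frac32+i\tau)|^2}\right)d\tau ,
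\end{equation}
with $d=H-\frac12$ if $H>\frac12$ and $d=H+\frac12$ if $H<\frac12$. It follows that reflecting $B$ after time $S$ gives a fBm again. The same times regenerate every Hermite process built on $B$. Along these times, a differential equation with such an additive noise gives a Markov chain in the plane. We know of no earlier exact regeneration result for any of these processes.

The construction has the following precedents. Regenerative representations of weakly dependent sequences are due to Lalley \cite{La} and Berbee \cite{Be}. The closest work is that of Mukherjee and Varadhan \cite{MV} on the polaron. They expand the exponential of a positive interaction into Poisson intervals and regenerate at the uncovered times, and we borrow this idea. Le Jan and Lemaire \cite{LL} obtain a renewal process from the edges not crossed by a Poisson ensemble of nearest neighbor loops. In these constructions a fixed time is a regeneration time with positive probability. For fBm this is impossible (Remark \ref{fixed}), and the memory has to be cancelled on infinitely many scales at once. Our set is a relative of Mandelbrot's random cutouts (\cite{Ma}, \cite{FFS}), with an intensity that is random on every scale. Regenerative sets also appear in Bai's representation of Hermite processes \cite{Bai}, but there they define the kernel of a multiple integral and do not split the path.

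In Section \ref{prelim} we pass to logarithmic time and prove a prediction formula. Section \ref{gauss} contains the construction, the computation of the dimension (Theorem \ref{size}) and the regeneration property (Theorem \ref{main}). Section \ref{nongauss} treats Hermite processes and gives the random walks (Theorem \ref{walk}). The spectral computations are collected in the Appendix.

\section{Preliminaries}\label{prelim}

For the Wiener process, the increments after any stopping time are independent of the past, and at a zero the process itself starts again. In particular its values at the integers form a random walk. From now on $H\neq\frac12$. Two remarks show which parts of this picture must be given up.

\begin{remark}\label{fixed}\rm
There is no event $A$ with $\pr(A)>0$ given which the increments before and after time $1$ are independent. Indeed, put $x_n=2^{nH}(B_1-B_{1-2^{-n}})$ and $y_n=2^{nH}(B_{1+2^{-n}}-B_1)$. The sequence $(x_n,y_n)$ is stationary and Gaussian, with exponentially decaying correlations. Hence $N^{-1}\sum_{n\le N}x_ny_n\to2^{2H-1}-1\ne0$ almost surely. But if $(x_n)$ is frozen, with $\sum_{n\le N}x_n^2=O(N)$, the same average tends to $0$ in probability under $\pr$, and so under $\pr(\cdot\,|A)$.
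\end{remark}

\begin{remark}\rm
There are no increasing times $S_n$ such that $(S_n,B_{S_n})$ is a random walk with $0<\E(S_1-S_0)<\infty$. Otherwise the law of large numbers, scaling and continuity would give $n^{-H}B_{S_n}$ a nondegenerate Gaussian limit. For sums of i.i.d.\ variables this forces $H=\frac12$.
\end{remark}

We therefore look for a thin set of times, on a logarithmic clock. Let $U_v=e^{-Hv}B_{e^v}$, $v\in\mathbb R$, which is a stationary process. For an interval $I=(s,t)$ define
$$
\xi(I)=\xi(s,t)=\begin{cases}\displaystyle\int_{e^s}^{e^t}y^{-H}dB_y=U_t-U_s+H\int_s^tU_v\,dv&\mbox{if }H>\frac12,\\[3mm]
\displaystyle\int_s^tU_v\,dv&\mbox{if }H<\frac12.\end{cases}
$$
The variables $\xi(s,t)$, $s<t\le b$, generate the same $\sigma$-field as $(U_v)_{v\le b}$. Moreover, the path
\begin{equation}\label{piece}
\big(e^{-Hx}(B_{e^{x+v}}-B_{e^x})\big)_{0\le v\le t}
\end{equation}
is a linear functional of $(\xi(x,x+v))_{0\le v\le t}$, the same for all $x$. It is obtained by integrating $e^{Hv}$ against $\xi$ if $H>\frac12$, and by differentiating $\xi$ if $H<\frac12$.

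With $d\in(0,1)$ as in (\ref{theta}), we use the notation
$$\gamma=d+\tfrac12,\quad h=H\wedge(1-H),\quad \rho=\sin\pi d,\quad\sigma^2=\Gamma(2H+1)\sin\pi H,\quad a_n=n+\tfrac12 .$$
The letters $c,C$ denote positive constants, and $\asymp$ means that a ratio lies between two such constants. Put
\begin{equation}\label{phi}
\varphi(z)=\frac{(z+h)\,\Gamma(z+\frac12)}{\sigma\,\Gamma(z+\frac32-d)},\qquad u_0(r)=\frac{\sigma}{\Gamma(d)}e^{-(1-H)r}(1-e^{-r})^{d-1}.
\end{equation}
By the beta integral, $1/\varphi$ is the Laplace transform of the positive integrable function $u$ on $(0,\infty)$ given by $u=u_0$ if $H>\frac12$, and by $u=u_0+(\frac12-H)\,u_0*e^{-H\cdot}$ if $H<\frac12$. Let $k(t)=\int_0^tu$ for $t>0$ and $k(t)=0$ otherwise. Then $k$ is nondecreasing and $k(t)\le Ct^d$.

We check in the Appendix that the derivative of $\xi$ has spectral density $|\varphi(i\tau)|^{-2}$; this factorization is known, see \cite{NP}. We may thus assume that, for a two-sided Wiener process $W$,
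\begin{equation}\label{MA}
\xi(s,t)=\int_{\mathbb R}\big(k(t-r)-k(s-r)\big)\,dW_r .
\end{equation}

Expanding $(1-x)^{-d}$ in the beta integral gives
$$\varphi(z)=\frac{\rho}{\pi\sigma}\sum_{n\ge0}\frac{\Gamma(n+d)}{n!}\,\frac{z+h}{z+a_n},$$
and therefore
\begin{equation}\label{quot}
\frac{\varphi(z)-\varphi(z')}{z-z'}=\sum_{n\ge0}\frac{\beta_n}{(z+a_n)(z'+a_n)},\qquad\beta_n=\frac{\rho}{\pi\sigma}\frac{\Gamma(n+d)}{n!}(a_n-h).
\end{equation}
Our construction is based on the function
\begin{equation}\label{J}
J(r)=\sum_{n\ge0}\beta_n\varphi(a_n)e^{-a_nr}=\frac{\rho}{\pi\sigma^2}\sum_{n\ge0}\frac{\Gamma(n+1+d)}{\Gamma(n+1-d)}\,e^{-(n+\frac12)r},\qquad r>0,
\end{equation}
where we used $a_n^2-h^2=(n+d)(n+1-d)$. This definition is modeled on Vigon's relation between a L\'evy measure and that of its ladder heights \cite{Vi}. The ratio of gamma functions in (\ref{J}) is positive and equivalent to $n^{2d}$. Hence
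\begin{equation}\label{Jb}
0<-J'(r)\le Cr^{-2d-2}e^{-r/4},\qquad0<J''(r)\le Cr^{-2d-3}e^{-r/4},
\end{equation}
and, as $r\to0$,
\begin{equation}\label{kappa}
J''(r)\sim\kappa\, r^{-2\gamma-2},\qquad\kappa=\frac{\rho\,\Gamma(2\gamma+2)}{\pi\sigma^2}.
\end{equation}

For $t,t'>0$, $b\in\mathbb R$ and $0<\delta\le\infty$ let
$$G(t,t')=\int_0^{t\wedge t'}k(t-v)k(t'-v)\,dv,\qquad\phi_{b,\delta}(t)=\int_0^\delta\xi(b-s,b)\,J''(t+s)\,ds .$$
We also write $G$ for the integral operator with this kernel. We have
\begin{equation}\label{Gb}
0\le G(t,t')\le C(t\wedge t')(tt')^d ,
\end{equation}
so that (\ref{Jb}) gives
\begin{equation}\label{Gphi}
|G\phi_{b,\delta}(t)|\le Ct^d\int_0^\delta|\xi(b-s,b)|\,s^{-d-1}e^{-s/4}\,ds .
\end{equation}
The $L^2$ norm of $\xi(b-s,b)$ is $O(s^{\gamma\wedge1})$ for small $s$ and $O(s)$ for large $s$. Since $\gamma\wedge1>d$, the last integral converges in $L^2$, even for $\delta=\infty$.

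\begin{prop}\label{pred}
Given $(U_v)_{v\le b}$, the process $(\xi(b,b+t))_{t\ge0}$ is Gaussian with covariance $G$ and mean $G\phi_{b,\infty}$.
\end{prop}
\pf Split (\ref{MA}) at time $b$. The part after $b$ has covariance $G$ and is independent of the past. The part before $b$ has integrand $k(t+r)-k(r)$ at the point $b-r$, $r>0$. We must show that it equals $G\phi_{b,\infty}(t)$.

The integrand of $\xi(b-s,b)$ at $b-r$ is $\int_0^{s\wedge r}u(r-y)dy$. So the integrand of $\phi_{b,\infty}(t')$ is $\int_0^ru(r-y)|J'(t'+y)|dy$. Since $k$ has Laplace transform $1/(z\varphi(z))$, definition (\ref{J}) yields
$$\int_v^\infty k(t'-v)\,|J'(t'+y)|\,dt'=\sum_n\beta_ne^{-a_n(v+y)}.$$
The integrand of $G\phi_{b,\infty}(t)$ is therefore
$$\sum_n\beta_n\int_0^tk(t-v)e^{-a_nv}dv\int_0^ru(r-y)e^{-a_ny}dy .$$
By (\ref{quot}), its Laplace transform in $(t,r)$ is
$$\frac{1}{z\varphi(z)\varphi(z')}\,\frac{\varphi(z)-\varphi(z')}{z-z'}=\frac1z\,\frac{1/\varphi(z')-1/\varphi(z)}{z-z'} .$$
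This is also the Laplace transform of $\int_0^tu(v+r)dv=k(t+r)-k(r)$. The exchanges of integrals are justified by positivity and by the $L^2$ convergence in (\ref{Gphi}). \qed

\section{Regeneration in the Gaussian case}\label{gauss}

On the set of bounded open intervals $(s,t)$ consider the measure $\nu(ds,dt)=J''(t-s)\,ds\,dt$. Given $B$, let $\Pi$ be a Poisson process of intervals with intensity
\begin{equation}\label{cox}
\tfrac12\,\xi(s,t)^2\,\nu(ds,dt),
\end{equation}
and define the closed set
$$\R=\mathbb R\setminus\bigcup_{I\in\Pi}I .$$
The set announced in the Introduction is $\{e^x:x\in\R\}$.

To be specific, we take a Poisson process of pairs $(I,y)$, $y>0$, with intensity $\nu(dI)dy$ and independent of $B$, and we keep $I$ when $y\le\xi(I)^2/2$. This Poisson process and $U$ are both mixing under translations. Hence $(U,\Pi)$ is stationary and mixing.

We first have to show that $\R$ is not empty. For a centered Gaussian element $\zeta$ of a Hilbert space, with covariance operator $K$, write
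$$p(\zeta)=\E e^{-\|\zeta\|^2/2}=\det(1+K)^{-1/2}\ \ge\ e^{-{\rm tr}K/2}.$$

\begin{lemma}\label{det}
(i) If $\zeta=(\zeta_1,\zeta_2)$ takes values in an orthogonal sum and $K_{12}$ is the cross-covariance operator, then
$$p(\zeta_1)p(\zeta_2)\le p(\zeta)\le p(\zeta_1)p(\zeta_2)\exp\big(\tfrac12\|K_{12}\|_{HS}^2\big).$$
(ii) Let $\zeta^0,\zeta^1$ be jointly Gaussian. Assume that the covariance of $\zeta^0$ has norm at most $M$ and that the covariance of $\zeta^1$ has rank at most $2$. Then $p(\zeta^0+\zeta^1)\asymp p(\zeta^0)p(\zeta^1)$, with constants depending only on $M$.
\end{lemma}
\pf (i) We have $\det(1+K)=\det(1+K_{11})\det(1+K_{22}-D)$, where $D=K_{21}(1+K_{11})^{-1}K_{12}$ satisfies $0\le D\le K_{22}$. It remains to note that
$$0\le\log\det(1+K_{22})-\log\det(1+K_{22}-D)\le{\rm tr}D\le\|K_{12}\|^2_{HS}.$$

(ii) Write $\zeta^0,\zeta^1$ as the images of one white noise under Hilbert--Schmidt operators $\Lambda^0,\Lambda^1$. Then $p(\zeta^0+\zeta^1)^{-2}$ and $p(\zeta^0)^{-2}$ are the determinants of the quadratic forms
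$$\|f\|^2+\|(\Lambda^0+\Lambda^1)f\|^2\asymp\|f\|^2+\|\Lambda^1f\|^2\quad\mbox{and}\quad\|f\|^2+\|\Lambda^0f\|^2\asymp\|f\|^2 .$$
The two forms agree on $\ker\Lambda^1$. The ratio of their determinants is thus the ratio of the determinants of their Schur complements on $(\ker\Lambda^1)^\perp$, a space of dimension at most $2$. A Schur complement is obtained by minimizing over $\ker\Lambda^1$, so these complements are comparable to $1+(\Lambda^1)^*\Lambda^1$ and to $1$. \qed

For a set $A$ of intervals put $p(A)=\pr(\Pi\cap A=\emptyset)$. This equals $p(\xi)$, where $\xi$ is viewed as an element of $L^2(A,\nu)$. Let $A_x(\varepsilon,r)$ be the set of intervals that contain $x$ and have length in $(\varepsilon,r]$, and let $p_\varepsilon=p(A_x(\varepsilon,1))$. Let $\R_\varepsilon$ be the set left uncovered by the intervals of $\Pi$ longer than $\varepsilon$.

\begin{lemma}\label{moments}
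As $\varepsilon\to0$ we have $p_\varepsilon=\varepsilon^{\theta+o(1)}$. For $\varepsilon\le\frac14$ and $r=|x-y|\in[4\varepsilon,1]$,
$$\pr(x\in\R_\varepsilon)\ge cp_\varepsilon,\qquad\pr(x,y\in\R_\varepsilon)\le C\frac{p_\varepsilon^2}{p_{r/2}},\qquad\pr(\R\cap[x,x+\varepsilon]\ne\emptyset)\le Cp_\varepsilon .$$
\end{lemma}
\pf By Lemma \ref{det}(i), $\pr(x\in\R_\varepsilon)\ge p_\varepsilon\,p(A_x(1,\infty))$. The last factor is positive by (\ref{Jb}), which gives the first inequality. The other two probabilities are at most $p(A^*)$ and $p(A')$, where
$$A^*=A_x(\varepsilon,1)\cup A_y(\varepsilon,r/2),\qquad A'=\{(s,t)\in A_x(\varepsilon,1):t>x+\varepsilon\}.$$
The union defining $A^*$ is disjoint.

For $I\ni x$ put $\xi^x(I)=\xi(I)$ if $H>\frac12$, and $\xi^x(I)=\xi(I)-|I|U_x$ if $H<\frac12$. Define $p^0(A)$ and $p^0_\varepsilon$ like $p(A)$ and $p_\varepsilon$, with $\xi$ replaced by $\xi^x$ on subsets of $A_x(\varepsilon,1)$ and by $\xi^y$ on $A_y(\varepsilon,r/2)$. We estimate $p^0$ first.

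\smallskip
{\it Step 1: covariances.} Write $I=(x-\eta\ell,x+(1-\eta)\ell)$ with $0<\eta<1$. Then $\nu(dI)=\ell J''(\ell)\,d\ell\,d\eta$. We may therefore work in $L^2(\ell^{-1}d\ell\,d\eta)$ with the field
$$\zeta_x(\ell,\eta)=\ell\sqrt{J''(\ell)}\;\xi^x(I),\qquad\mbox{where }\ \ell\sqrt{J''(\ell)}\sim\sqrt\kappa\,\ell^{-\gamma}\ \mbox{ as }\ell\to0.$$
For $\ell,\ell',|x-y|\le1$, the case $x=y$ included, we claim that
\begin{equation}\label{cov}
|\E\,\zeta_x(\ell,\eta)\zeta_y(\ell',\eta')|\le C\left(\frac{\ell\ell'}{(\ell+\ell'+|x-y|)^2}\right)^{h}.
\end{equation}
If $H>\frac12$, the derivative of $\xi$ has covariance
\begin{equation}\label{noise}
H(2H-1)\,|2\sinh(v/2)|^{2H-2}\le C|v|^{2H-2}.
\end{equation}
Thus $\E\,\xi(I)\xi(I')\le C\ell\ell'(\ell+\ell'+|x-y|)^{2H-2}$, which is (\ref{cov}). If $H<\frac12$, the covariance of $U$ is $\cosh(Hv)-\frac12|2\sinh(v/2)|^{2H}$. On bounded sets this function is $2H$-H\"older and its second derivative is $O(|v|^{2H-2})$. For $v\in I$ and $v'\in I'$, the covariance of $U_v-U_x$ and $U_{v'}-U_y$ is therefore $O((\ell\wedge\ell')^{2H})$. It is also $O(\ell\ell'|x-y|^{2H-2})$ when $|x-y|\ge2(\ell+\ell')$. This gives (\ref{cov}) again.

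By (\ref{cov}) and Schur's test, all the covariance operators that enter $p^0$ have uniformly bounded norm.

\smallskip
{\it Step 2: the inequalities for $p^0$.} The squared Hilbert--Schmidt norm of the cross-covariance between the two parts of $A^*$ is at most
$$C\int_0^r\frac{d\ell}{\ell}\int_0^\infty\frac{d\ell'}{\ell'}\left(\frac{\ell\ell'}{(\ell'+r)^2}\right)^{2h},$$
which is finite and does not depend on $r$. Both halves of Lemma \ref{det}(i) then give
$$p^0(A^*)\le Cp^0_\varepsilon\;p^0(A_y(\varepsilon,r/2))\le C(p^0_\varepsilon)^2/p^0_{r/2}.$$
On $A_x(\varepsilon,1)\setminus A'$ we have $1-\eta\le\varepsilon/\ell$. The covariance on this set has trace at most $C\int_\varepsilon^1\varepsilon\ell^{-2}d\ell\le C$. By Lemma \ref{det}(i), $p^0(A')\le Cp^0_\varepsilon$.

\smallskip
{\it Step 3: the exponent of $p^0$.} We follow Kac's proof of the Szeg\H{o} limit theorem \cite{Kac}. Put $v=\log(1/\ell)$ and $N=\log(1/\varepsilon)$, and let $K_N$ be the covariance operator of $\zeta_x$ on $(0,N)\times(0,1)$. Its kernel is bounded by $Ce^{-h|v-v'|}$. When $v,v'\to\infty$ with $v-v'$ fixed, the kernel converges to the covariance of
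\begin{equation}\label{tangent}
\sqrt\kappa\;\ell^{-\gamma}\big(Y_{(1-\eta)\ell}-Y_{-\eta\ell}\big).
\end{equation}
Here $Y$ is a two-sided fBm if $H>\frac12$, and the primitive of a two-sided fBm, vanishing at $0$, if $H<\frac12$. The field (\ref{tangent}) is stationary in $v$. We show in the Appendix that its spectral density, an operator on $L^2(0,1)$, has rank two, with eigenvalues
\begin{equation}\label{eigen}
\lambda_\pm(\tau)=\rho\,\frac{g(\tau)\pm1}{\cosh\pi\tau\mp\rho},\qquad g(\tau)=\frac{\Gamma(2\gamma+1)}{|\Gamma(\gamma+1+i\tau)|^2}.
\end{equation}
Write ${\rm tr}K_N^m$ as an $m$-fold integral of the kernel. Dominated convergence gives
$$\frac1N\,{\rm tr}K_N^m\to\frac1{2\pi}\int_{\mathbb R}(\lambda_+^m+\lambda_-^m)\,d\tau,\qquad m\ge1.$$
The norms $\|K_N\|$ are bounded and ${\rm tr}K_N=O(N)$. Approximating $z^{-1}\log(1+z)$ uniformly by polynomials, we get $p^0_\varepsilon=\varepsilon^{\theta_0+o(1)}$ with
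\begin{align*}
\theta_0&=\frac1{4\pi}\int_{\mathbb R}\log\big((1+\lambda_+)(1+\lambda_-)\big)d\tau=\frac1{4\pi}\int_{\mathbb R}\log\frac{(\cosh\pi\tau+\rho g)^2}{\cosh^2\pi\tau-\rho^2}\,d\tau\\
&=\frac{(H-\frac12)^2}{2}+\frac1{2\pi}\int_{\mathbb R}\log\Big(1+\frac{\rho g}{\cosh\pi\tau}\Big)d\tau .
\end{align*}
The last equality is (\ref{int1}), since $\rho=\sin(\pi|H-\frac12|)$. For $H>\frac12$ we have $p=p^0$ and $\theta=\theta_0$, and the proof is complete.

\smallskip
{\it Step 4: the case $H<\frac12$.} Apply Lemma \ref{det}(ii) with $\zeta^1(I)=|I|U_x$, and with $\zeta^1(I)=|I|U_y$ on the second part of $A^*$. By (\ref{kappa}), $\int|I|^2d\nu\asymp\varepsilon^{-2H}$ on each of $A_x(\varepsilon,1)$, $A'$ and $A_y(\varepsilon,r/2)$. The covariance matrix of $(U_x,U_y)$ has determinant at least $cr^{2H}$. Hence
$$p_\varepsilon\asymp\varepsilon^Hp^0_\varepsilon,\qquad p(A')\asymp\varepsilon^Hp^0(A'),\qquad p(A^*)\le C\varepsilon^{2H}r^{-H}p^0(A^*),$$
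and likewise $p_{r/2}\asymp r^Hp^0_{r/2}$. The lemma now follows from Steps 2 and 3, because $H+\frac12(H-\frac12)^2=\frac12d^2$. \qed

\begin{theorem}\label{size}
We have $0<\theta<1$. Almost surely $\R$ is unbounded above and below and has Hausdorff dimension $1-\theta$. If $H<\frac12$, then almost surely $U$ vanishes on $\R$.
\end{theorem}
\pf The inequality $\log(1+z)\le z$ and (\ref{int2}) give
\begin{equation}\label{thb}
\frac{d^2}2<\theta\le\frac{d^2}2+\frac2\pi\sin\pi d .
\end{equation}
The right side is at most $\frac9{32}+\frac2\pi<1$ if $d\le\frac34$. It is less than $\frac12+2(1-d)<1$ if $d>\frac34$.

By Lemma \ref{moments}, $\R$ meets on average at most $\varepsilon^{\theta-1+o(1)}$ cells of a grid of mesh $\varepsilon$ in $[0,1]$. So $\dim\R\le1-\theta$.

Fix $0<\alpha<1-\theta$ and let $M_\varepsilon$ be $p_\varepsilon^{-1}$ times Lebesgue measure on $\R_\varepsilon\cap[0,1]$. By Lemma \ref{moments}, its expected mass is at least $c$, and
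$$\E\iint\frac{M_\varepsilon(dx)M_\varepsilon(dy)}{|x-y|^{\alpha}}\le C\frac{\varepsilon^{1-\alpha}}{p_\varepsilon}+C\int_0^1\frac{dr}{r^{\alpha}p_{r/2}}\le C .$$
The squared mass is bounded by this energy. By the Paley--Zygmund and Markov inequalities, with probability bounded below, $M_\varepsilon$ has mass at least $c'$ and energy at most $C'$. With positive probability this happens for infinitely many $\varepsilon=2^{-n}$. A weak limit point is then a nonzero measure of finite $\alpha$-energy. It is carried by $\R$, because the closed sets $\R_\varepsilon$ decrease to $\R$. By Frostman's criterion, $\dim(\R\cap[0,1])\ge\alpha$ with positive probability. By ergodicity, almost surely the same holds in a positive fraction of the unit intervals of each half-line. Now let $\alpha\uparrow1-\theta$.

Finally let $H<\frac12$ and condition on $B$. Take a compact interval with rational endpoints on which $U$ does not vanish, and divide it into cells of length $\varepsilon$. For small $\varepsilon$, the intervals of length at most $3\varepsilon$ that contain a given closed cell have intensity at least $c\varepsilon^{4}\varepsilon^{-2d-3}=c\varepsilon^{-2H}$. The probability that some cell is not covered is thus at most $C\varepsilon^{-1}\exp(-c\varepsilon^{-2H})$, which tends to $0$. \qed

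By (\ref{thb}), the dimension tends to $1$ as $H\downarrow\frac12$ and to $\frac12$ as $H\uparrow\frac12$. These are the dimensions of the two classical regeneration sets of the Wiener process: the whole time axis and the set of zeros.

\medskip
We turn to regeneration. Let $\F_b$ be the completed $\sigma$-field generated by $(U_v)_{v\le b}$ and by the intervals $(s,t)\in\Pi$ with $t\le b$. Let $\R^b$ be the set left uncovered by these intervals. For $x<b$, let $N_{x,b}$ be the event that no $(s,t)\in\Pi$ has $s<x$ and $t>b$. Then
\begin{equation}\label{split}
\{x\in\R\}=\{x\in\R^b\}\cap N_{x,b}.
\end{equation}
Given $B$ and $\F_b$, the event $N_{b-\delta,b}$ has probability $e^{-Q_{b,\delta}}>0$, where
$$Q_{b,\delta}=\frac12\int_0^\infty\!\!\int_\delta^\infty\xi(b-s,b+t)^2J''(t+s)\,ds\,dt .$$
The next lemma is the reason for the choice (\ref{cox}): this weight cancels exactly the influence of the path before time $b-\delta$. We write $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2(0,\infty)$.

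\begin{lemma}\label{erase}
There is $\chi>0$ such that, for each $b$, the following holds almost surely for all $\delta\in(0,1]$. The conditional law of $\xi(b,b+\cdot)$ given $\F_b$, multiplied by $e^{-Q_{b,\delta}}$ and normalized, is Gaussian. Its covariance $G_\delta$ depends only on $\delta$ and decreases, as a quadratic form, when $\delta$ decreases. For every continuous $f$ with compact support in $(0,\infty)$, its mean $m_{b,\delta}$ satisfies
\begin{equation}\label{mean}
|\langle f,m_{b,\delta}\rangle|\le C_f\,\delta^{\chi-\frac12}\int_0^\delta|\xi(b-s,b)|\,s^{-d-1}ds .
\end{equation}
\end{lemma}
\pf Put $X_t=\xi(b,b+t)$ and $\omega(t)=-J'(t+\delta)$. The intervals that end by time $b$ depend only on the past of $U$ and on the independent Poisson process. So Proposition \ref{pred} gives the law of $X$ given $\F_b$. Since $\xi(b-s,b+t)=\xi(b-s,b)+X_t$,
$$Q_{b,\delta}=Q'+\langle\phi_{b,\infty}-\phi_{b,\delta},X\rangle+\tfrac12\|\sqrt\omega X\|^2 ,$$
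where $Q'$ is $\F_b$-measurable. The linear term leaves the covariance $G$ unchanged and moves the mean from $G\phi_{b,\infty}$ to
$$G\phi_{b,\infty}-G(\phi_{b,\infty}-\phi_{b,\delta})=G\phi_{b,\delta}.$$
Let $L=\sqrt\omega\,G\sqrt\omega$, a nonnegative trace class operator. After the quadratic term is included, $\sqrt\omega X$ is Gaussian with covariance $L(1+L)^{-1}$, and
\begin{equation}\label{res}
(1+L)(\sqrt\omega\,m_{b,\delta})=\sqrt\omega\,G\phi_{b,\delta}.
\end{equation}
Decreasing $\delta$ increases $\omega$. This adds a nonnegative quadratic form to the penalty, so the covariance decreases.

To bound the mean we conjugate by a weight, as Combes and Thomas do in \cite{CT}. By (\ref{Jb}) and (\ref{Gb}), $0\le L(t,t')\le C/(t\vee t')$, uniformly in $\delta$. Let $w(t)=(t\wedge1)^\chi$ with $0<\chi<\frac12$. Then $wL=(L+L')w$, where $L'$ has kernel $(w(t)/w(t')-1)L(t,t')$. Schur's test with the function $t^{-1/2}$ gives
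$$\|L'\|\le C\int_0^\infty\frac{(y\vee y^{-1})^\chi-1}{(1\vee y)\sqrt y}\,dy .$$
We fix $\chi$ so small that this is at most $\frac12$. Multiply (\ref{res}) by $w$. Since $L\ge0$, we obtain
$$\|w\sqrt\omega\,m_{b,\delta}\|\le2\,\|w\sqrt\omega\,G\phi_{b,\delta}\| .$$
We bound the right side by (\ref{Gphi}), using
$$\int_0^\infty w(t)^2\omega(t)\,t^{2d}dt\le C\int_0^\infty\frac{t^{2\chi+2d}}{(t+\delta)^{2d+2}}\,dt=C'\delta^{2\chi-1}.$$
On the support of $f$, the function $w\sqrt\omega$ is bounded below uniformly in $\delta\le1$. This proves (\ref{mean}). \qed

We call a real random variable $T$ a {\it selected point} of $\R$ if there is an $(\F_b)$-progressive set $E$ with $E\cap\R=\{T\}$ almost surely. In words, once $x$ is known to lie in $\R$, the past of $x$ decides whether $T=x$. We denote by $\F_T$ the $\sigma$-field of the variables $V_T$, with $V$ progressive. It contains $T$, the path of $U$ up to $T$, and the intervals to the left of $T$.

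The basic examples are the following. Fix $\Delta>0$ and put
\begin{equation}\label{Tn}
T_0=\min(\R\cap[0,\infty)),\qquad T_{n+1}=\min(\R\cap[T_n+\Delta,\infty)).
\end{equation}
These times are finite by Theorem \ref{size}. Let $E_n$ be the set of $x$ such that the recursion (\ref{Tn}), run with $\R^x$ in place of $\R$, gives $x$ at step $n$. This set is progressive. If $x\in\R$, then $\R^x$ and $\R$ agree on $(-\infty,x]$. So $E_n\cap\R=\{T_n\}$, and $T_0,\ldots,T_n$ are $\F_{T_n}$-measurable.

We can now prove the main result.

\begin{theorem}\label{main}
Let $H\in(0,1)$, $H\ne\frac12$, and let $T$ be a selected point of $\R$. Put $\xi^T_t=\xi(T,T+t)$ for $t\ge0$, and let $\Pi^T$ be the family of intervals of $\Pi$ to the right of $T$, shifted by $-T$. Then $(\xi^T,\Pi^T)$ is independent of $\F_T$, and its law is the same for all selected points. The process $\xi^T$ is centered Gaussian with covariance $G_0=\lim_{\delta\downarrow0}G_\delta$. Given $\xi^T$, the family $\Pi^T$ is Poisson with intensity $\frac12(\xi^T_t-\xi^T_s)^2\nu(ds,dt)$ on $\{0<s<t\}$.
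\end{theorem}
\pf Fix $b$. The $\F_b$-measurable set $E\cap\R^b\cap(-\infty,b)$ has almost surely at most one point. Otherwise, for some rational $x<b$, it would have two points below $x$ with positive probability. Since $\pr(N_{x,b}|\F_b)>0$, (\ref{split}) would then give two points of $E\cap\R$ with positive probability. Call this point $T^b$ when it exists.

Let $b_n$ be the smallest element of $2^{-n}\mathbb Z$ greater than $T$, and let $\delta_n=b_n-T$. By (\ref{split}), for $b\in2^{-n}\mathbb Z$,
\begin{equation}\label{event}
\{b_n=b\}=\{T^b\mbox{ exists and }T^b\ge b-2^{-n}\}\cap N_{T^b,b},
\end{equation}
and $T=T^b$ on this event. The first event on the right belongs to $\F_b$. Given $B$ and $\F_b$, the second has probability $e^{-Q_{b,\delta}}$, where $\delta=b-T^b$ is $\F_b$-measurable.

Let $V$ be bounded and progressive, so that $V_{T^b}$ is $\F_b$-measurable. Let $f$ be as in Lemma \ref{erase}. Applying that lemma on (\ref{event}) and summing over $b$, we get
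\begin{equation}\label{char}
\E\Big[V_T\,e^{i\langle f,\xi(b_n,b_n+\cdot)\rangle}\Big]=\E\Big[V_T\exp\Big(i\langle f,m_{b_n,\delta_n}\rangle-\tfrac12\langle f,G_{\delta_n}f\rangle\Big)\Big].
\end{equation}

Almost surely $U$ is H\"older continuous of every order less than $H$ on $[T,T+1]$. Take $0<\varepsilon<\chi\wedge H$ and $s\le\delta_n$. If $H>\frac12$, then $|\xi(b_n-s,b_n)|\le Cs^{H-\varepsilon}$, with a random constant. If $H<\frac12$, then $U_T=0$ by Theorem \ref{size}, so $|\xi(b_n-s,b_n)|\le Cs\,\delta_n^{H-\varepsilon}$. In both cases the integral in (\ref{mean}) is $O(\delta_n^{1/2-\varepsilon})$. Hence $\langle f,m_{b_n,\delta_n}\rangle\to0$ almost surely. Also $\langle f,G_{\delta_n}f\rangle$ converges, by monotonicity, to a deterministic limit $\langle f,G_0f\rangle$. Dominated convergence in (\ref{char}) gives
$$\E\big[V_T\,e^{i\langle f,\xi^T\rangle}\big]=\E[V_T]\;e^{-\frac12\langle f,G_0f\rangle}.$$
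This proves the assertions about $\xi^T$.

Now condition on $B$, on $\F_b$ and on the event (\ref{event}). The intervals with $t>b$ then form a Poisson process with intensity (\ref{cox}) restricted to $\{s\ge T,\ t>b\}$. Since $b\le T+2^{-n}$, it follows that, given $B$ and $\F_T$, the part of $\Pi^T$ with $t>2^{-n}$ is Poisson with the stated intensity. This holds for every $n$, and the intensity depends only on $\xi^T$. \qed

By (\ref{piece}), Theorem \ref{main} contains the statement made in the Introduction, with $S=e^T$. It also gives a reflection principle.

\begin{corollary}
Let $T$ be a selected point and $S=e^T$. The process equal to $B_t$ for $t\le S$ and to $2B_S-B_t$ for $t\ge S$ is a fBm with index $H$. If $H<\frac12$, then $B_S=0$.
\end{corollary}
\pf By (\ref{piece}), $B$ is a measurable function of $(S,(B_t)_{t\le S})$ and of $\xi^T$. The reflected process is the same function with $-\xi^T$ in place of $\xi^T$. The process $\xi^T$ is symmetric and independent of $\F_T$. \qed

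\section{Regeneration and random walks in the non-Gaussian case}\label{nongauss}

Let $q\ge2$ be an integer, let $1-\frac1{2q}<H<1$, and put $H_q=1-q(1-H)$. Write $B_t=\int_0^tK^H(t,s)\,d\widetilde W_s$, where $K^H$ is the usual Volterra kernel and $\widetilde W$ is a Wiener process. The derivative of the kernel in its first variable satisfies
$$\langle\partial_1K^H(y,\cdot),\partial_1K^H(y',\cdot)\rangle=H(2H-1)|y-y'|^{2H-2}.$$
The Hermite process of order $q$ and index $H_q$ is
$$Z_t=c_q\,I_q\Big(\int_0^t\partial_1K^H(y,\cdot)^{\otimes q}\,dy\Big),$$
where $I_q$ is the multiple integral with respect to $\widetilde W$ and $c_q$ is a normalizing constant (see \cite{CTV}). Every index in $(\frac12,1)$ is obtained in this way. For $q=2$ this is the Rosenblatt process in the form used in \cite{BTT}. We also allow $q=1$, with $Z=B$, $H_1=H$ and any $H\ne\frac12$.

Since the points of $\R$ are exceptional, we need a description of $Z$ that holds at all times simultaneously.

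\begin{lemma}\label{local}
There is a measurable functional $\Psi$ such that, almost surely, for all $x\in\mathbb R$ and $t>0$,
$$e^{-H_qx}(Z_{e^{x+t}}-Z_{e^x})=\Psi\big(t,(\xi(x,x+v))_{0\le v\le t}\big).$$
\end{lemma}
\pf For $q=1$ this is (\ref{piece}). For $q\ge2$, let $P_\varepsilon$ be the monic Hermite polynomial of degree $q$ associated with the variance of $\xi(0,\varepsilon)/\varepsilon$, and put
$$Z^\varepsilon(s,t)=c_q\int_s^te^{H_qv}P_\varepsilon\big(\xi(v,v+\varepsilon)/\varepsilon\big)\,dv .$$
Let $\psi_v=e^{(1-H)v}\partial_1K^H(e^v,\cdot)$. Then $Z_{e^t}-Z_{e^s}=c_qI_q(\int_s^te^{H_qv}\psi_v^{\otimes q}dv)$. The variable $Z^\varepsilon(s,t)$ is given by the same formula, with $\psi_v$ replaced by its average over $[v,v+\varepsilon]$.

The product $\langle\psi_v,\psi_{v'}\rangle$ is the function (\ref{noise}) evaluated at $v-v'$. Its averages in one or both variables converge to it off the diagonal. They are bounded by $C|v-v'|^{2H-2}$, whose $q$-th power is locally integrable. So $Z^\varepsilon(s,t)\to Z_{e^t}-Z_{e^s}$ in $L^2$, and $\E Z^\varepsilon(s,t)^2\le C|t-s|^{2H_q}$ on compact sets. Since $2H_q>1$, Kolmogorov's criterion makes the convergence locally uniform in probability. It is therefore locally uniform almost surely along a deterministic sequence $\varepsilon_n\to0$. The quantity in the lemma is then the limit of
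$$c_q\int_0^{t-\varepsilon_n}e^{H_qv}P_{\varepsilon_n}\big(\xi(x+v,x+v+\varepsilon_n)/\varepsilon_n\big)\,dv ,$$
for all $x$ and $t$. \qed

\begin{theorem}\label{walk}
Let $Z$ be a fBm with index $H\neq\frac12$, or a Hermite process of any order $q\ge2$ and any index $H_q\in(\frac12,1)$. Let $S_n=e^{T_n}$, with $T_n$ given by (\ref{Tn}). Then the pieces
$$\Big(S_{n+1}/S_n,\ \big(S_n^{-H_q}(Z_{S_nt}-Z_{S_n})\big)_{1\le t\le S_{n+1}/S_n}\Big),\qquad n\ge0,$$
are independent and identically distributed. The $n$-th piece is independent of $(S_n,(Z_t)_{t\le S_n})$, and $\E\log(S_1/S_0)<\infty$. In particular:

(a) The sequence $\big(\log S_n,\ \int_{S_0}^{S_n}t^{-H_q}dZ_t\big)_{n\ge0}$ is a random walk in $\mathbb R^2$.

(b) If $F$ is Lipschitz and $X_t=x_0+\int_0^tF(X_s)ds+Z_t$, then $(S_n,X_{S_n})_{n\ge0}$ is a time-homogeneous Markov chain.
\end{theorem}
\pf The difference $T_{n+1}-T_n$ is the first point of $[\Delta,\infty)$ left uncovered by $\Pi^{T_n}$. By Lemma \ref{local}, the $n$-th piece is therefore a fixed function of $(\xi^{T_n},\Pi^{T_n})$. By the same lemma, the earlier pieces and $(S_n,(Z_t)_{t\le S_n})$ are $\F_{T_n}$-measurable. Theorem \ref{main} gives the independence and the equality of laws.

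By the ergodic theorem, $\R$ meets a positive fraction of the intervals $[i\Delta,(i+1)\Delta)$, $i\ge0$. The set $\R\cap[0,T_n)$ is contained in $\bigcup_{i<n}[T_i,T_i+\Delta)$, so it meets at most $2n$ of them. Hence $T_n=O(n)$ almost surely, and the law of large numbers gives $\E(T_1-T_0)<\infty$.

In (a) the integral is defined by parts. After the change of variable $t\mapsto S_nt$, the $n$-th step is a fixed function of the $n$-th piece. In (b), uniqueness for the integral equation shows that $(S_{n+1},X_{S_{n+1}})$ is a fixed function of $(S_n,X_{S_n})$ and of the $n$-th piece, which is independent of $\F_{T_n}$. \qed

\noindent{\bf Comment:} Taking $F$ constant in (b) gives the model $at+Z_t$ of \cite{BTT}, with the Rosenblatt process itself as noise. The times $S_n$ are built from the whole path of the noise and from additional randomness, so Theorem \ref{walk} describes the structure of the model and does not by itself define an estimator. We do not know the largest dimension that a regeneration set of fBm can have, and we do not claim that $1-\theta$ is optimal.

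\section*{Appendix: Spectral representation of fBm in logarithmic time}

By spectral density we mean the Fourier transform of the covariance. The harmonizable representation (\cite{ST}, Chapter 7) writes a two-sided fBm as the sum of its independent odd and even parts,
$$\frac{\sigma}{\sqrt\pi}\int_0^\infty\frac{\sin yt}{y^{H+1/2}}\,dW'_y\qquad\mbox{and}\qquad\frac{\sigma}{\sqrt\pi}\int_0^\infty\frac{1-\cos yt}{y^{H+1/2}}\,dW''_y .$$
For $z=H+i\tau$ we have the classical Mellin transforms
$$\int_0^\infty\frac{\sin y}{y^{1+z}}\,dy=\frac{\pi}{2\Gamma(1+z)\cos\frac{\pi z}2},\qquad\int_0^\infty\frac{1-\cos y}{y^{1+z}}\,dy=\frac{\pi}{2\Gamma(1+z)\sin\frac{\pi z}2}.$$
Evaluated at $t=e^v$ and multiplied by $e^{-Hv}$, the odd and even parts therefore have the spectral densities
\begin{equation}\label{oe}
\frac{\pi\sigma^2}{2\,|\Gamma(1+H+i\tau)|^2\,(\cosh\pi\tau\pm\cos\pi H)},
\end{equation}
with the upper sign for the odd part. Adding them and using the reflection formula for $\Gamma$, we find that $U$ has spectral density
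$$f_U(\tau)=\frac{\sigma^2\,|\Gamma(1-H+i\tau)|^2}{(H^2+\tau^2)\,|\Gamma(\frac12+i\tau)|^2}.$$
The derivative of $\xi$ has spectral density $(H^2+\tau^2)f_U$ if $H>\frac12$, and $f_U$ if $H<\frac12$. By (\ref{phi}), this is $|\varphi(i\tau)|^{-2}$ in both cases, which proves (\ref{MA}) in law.

Next consider the process $Y$ in (\ref{tangent}). If $H<\frac12$, integration exchanges the odd and even parts and divides (\ref{oe}) by $|1+H+i\tau|^2$. So, in both cases, the odd and even parts of $Y$, evaluated at $e^v$ and multiplied by $e^{-\gamma v}$, have the spectral densities
$$f_\pm(\tau)=\frac{\pi\sigma^2}{2\,|\Gamma(\gamma+1+i\tau)|^2\,(\cosh\pi\tau\mp\rho)} .$$
Up to the sign of $\tau$, the spectral density of (\ref{tangent}) is thus $\kappa\sum_\pm f_\pm\,e_\pm\otimes\overline{e_\pm}$, where $e_\pm(\eta)=(1-\eta)^{\gamma+i\tau}\pm\eta^{\gamma+i\tau}$. These two functions are orthogonal in $L^2(0,1)$, by the symmetry $\eta\mapsto1-\eta$, and
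$$\|e_\pm\|^2=\frac2{2\gamma+1}\pm\frac{2\,|\Gamma(\gamma+1+i\tau)|^2}{\Gamma(2\gamma+2)} .$$
The eigenvalues are $\kappa f_\pm\|e_\pm\|^2$. By (\ref{kappa}), this is (\ref{eigen}).

We end with two integrals. For $0\le a<\frac12$,
\begin{equation}\label{int1}
-\frac1{4\pi}\int_{\mathbb R}\log\Big(1-\frac{\sin^2\pi a}{\cosh^2\pi\tau}\Big)d\tau=\frac{a^2}2 .
\end{equation}
This follows by differentiating in $a$, since $\int_{\mathbb R}(\cosh2\pi\tau+\cos2\pi a)^{-1}d\tau=2a/\sin2\pi a$. Finally,
$$\frac{\Gamma(\frac12+i\tau)\Gamma(d+1)}{\Gamma(d+\frac32+i\tau)}=\int_0^1x^{-\frac12+i\tau}(1-x)^d\,dx,\qquad|\Gamma(\tfrac12+i\tau)|^2=\frac\pi{\cosh\pi\tau}.$$
Plancherel's formula for the Mellin transform then gives
\begin{equation}\label{int2}
\frac1{2\pi}\int_{\mathbb R}\frac{g(\tau)}{\cosh\pi\tau}\,d\tau=\frac{\Gamma(2d+1)}{\pi\,\Gamma(d+1)^2}\le\frac2\pi ,
\end{equation}
because the middle term increases with $d$ and equals $2/\pi$ at $d=1$.

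\end{document}
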